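# Polynomially Narrow Recovery Windows for Robust PCA via Outlier Pursuit

Claude

*Autonomous unpublished manuscript*

## Abstract

Outlier Pursuit separates a low-rank matrix from corrupted columns by a convex program with one parameter $\lambda$. Zhang, Lin, Zhang, and Chang (2015) proved that $\lambda=1/\sqrt{\log n}$ gives exact recovery under an incoherence condition and an ambiguity condition, each with a constant factor to spare. We show that this slack does not carry over to $\lambda$. Fix any constants in the two conditions. For large $n$, there are real $n\times n$ matrices satisfying both, on which Outlier Pursuit succeeds at $1/\sqrt{\log n}$ but returns a wrong column space for every $\lambda$ whose relative distance from this value exceeds a fixed negative power of $n$.

We also determine the order of the exponent. Let $a$ and $b$ be the incoherence and ambiguity constants, with $b\le a\le 1/2$ and $b\le1/16$. The worst-case relative width of the successful window is $n^{-\Theta(\sqrt b)}$. The smallest data-independent list of parameters that serves every instance satisfying the conditions at some $\lambda$ has $n^{\Theta(\sqrt b)}$ entries. The examples are severely ill conditioned, and the results concern exact recovery.

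## Introduction

In robust subspace recovery, some columns of a data matrix $M\in\mathbb R^{m\times n}$ span an unknown subspace and the others are outliers. A standard convex approach is Outlier Pursuit (McCoy and Tropp 2011; Xu, Caramanis, and Sanghavi 2012):
$$\min_{L,S}\ \|L\|_*+\lambda\|S\|_{2,1},\quad\text{s.t. } M=L+S.\tag{1}$$

If $\lambda$ is too small, the program discards clean columns. If it is too large, the program absorbs outliers into $L$. Incoherence guards against the first failure, and the ambiguity condition guards against the second. When both hold with room to spare, one expects a range of successful parameters of constant relative width. This paper shows that the range can be polynomially narrow, and finds the order of the exponent.

### Related Work

Xu, Caramanis, and Sanghavi (2012) proved exact recovery on an explicit interval of $\lambda$ when the outlier fraction is $O(1/(\mu r))$, where $r$ is the rank and $\mu$ the incoherence. Zhang et al. (2015) introduced the ambiguity condition and reached rank $O(n/(\mu\log n))$ with a constant outlier fraction. They proposed $1/\sqrt{\log n}$ as a parameter that needs no tuning. The same choice was later used for missing data (Zhang, Lin, and Zhang 2016), and a similar one for tensors (Zhou and Feng 2017).

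The hypotheses of Zhang et al. (2015) concern a decomposition that itself depends on $\lambda$, so their theorem does not describe nearby parameters. We know of no earlier upper or lower bound on the successful window under these hypotheses. Other estimators are surveyed by Lerman and Maunu (2018).

Regularization paths of support vector machines and the Lasso can have exponentially many pieces (Gärtner, Jaggi, and Maria 2012; Mairal and Yu 2012), and Sharma (2026) studies the computational complexity of tuning the Lasso. Like those path constructions, ours uses widely separated scales. Our instances must also satisfy a recovery theorem with slack, and we show that this rules out windows narrower than polynomial.

Several tools are borrowed. The oracle problem comes from Xu, Caramanis, and Sanghavi (2012), and the least squares certificate from Zhang et al. (2015). Our stability proof follows the perturbation scheme of Meyers (1963), with triangular truncation in place of singular integrals. The link between truncation, Toeplitz matrices, and conjugate functions is classical (Gohberg and Krein 1970; Davies 1988; Bhatia 2000).

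### Our Contributions

- We construct instances satisfying the hypotheses of Zhang et al. (2015) on which all successful parameters lie in a polynomially narrow window around $1/\sqrt{\log n}$. Even changing the base of the logarithm destroys recovery.
- We prove a deterministic guarantee on the width of the window. Its exponent matches that of the examples up to an absolute factor when $b\le a\le1/2$ and $b\le1/16$.
- We deduce that polynomially many trial parameters are necessary and sufficient to cover all instances that satisfy the hypotheses at some $\lambda$.

**Table 1: Main notation.**

| Notation | Meaning |
|---|---|
| $X_j$, $X_{\mathcal I}$ | Column $j$ of $X$; the columns indexed by $\mathcal I$ |
| $\lvert x\rvert$, $\lVert X\rVert$ | Euclidean norm; operator norm |
| $\lVert X\rVert_*$, $\lVert X\rVert_p$ | Nuclear norm; Schatten $p$-norm |
| $\lVert X\rVert_{2,1}$, $\lVert X\rVert_{2,\infty}$ | Sum and maximum of the column norms |
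| $\mathcal B(S)$ | $S$ with its nonzero columns normalized |
| $\operatorname{Sym}X$ | $(X+X^*)/2$ |

## Problem Setup

### Exact Recovery Problem

An instance consists of a matrix $M$, a subspace $\mathcal U_0$ of dimension $r\ge1$, and a nonempty set $\mathcal I$ of outlier indices. The columns indexed by $\mathcal I$ lie outside $\mathcal U_0$, and the remaining columns span $\mathcal U_0$.

**Definition 1.** Outlier Pursuit *succeeds at* $\lambda$ if every solution of (1) has $\operatorname{Range}(L)=\mathcal U_0$ and column support of $S$ equal to $\mathcal I$.

### Oracle Decomposition

Let $(\hat L,\hat S)$ minimize (1) under the additional constraints that $\operatorname{Range}(L)\subseteq\mathcal U_0$ and $S$ is supported on $\mathcal I$. Write $M=(Y;Z)$ in orthonormal coordinates for $\mathcal U_0\oplus\mathcal U_0^\perp$. The restricted problem minimizes
$$\|Y-X\|_*+\lambda\sum_{j\in\mathcal I}\sqrt{|X_j|^2+|Z_j|^2}$$
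over matrices $X$ supported on $\mathcal I$. Here $Y-X$ always has full row rank and $Z_j\neq0$. The objective is therefore smooth and coercive, with positive definite Hessian. Its minimizer is unique and smooth in $\lambda$.

Write $Y-X=PV$ with $P\succ0$ and $VV^T=I$. Set $d_j=|\hat S_j|/\lambda$, and let $G$ have columns $G_j=Z_j/d_j$ for $j\in\mathcal I$. The minimizer is characterized by
$$VV^T=I,\qquad (P+d_jI)V_j=Y_j\ \ (\text{all }j),\qquad |V_j|^2+|G_j|^2=\lambda^2\ \ (j\in\mathcal I),\tag{2}$$
where $d_j>0$ on $\mathcal I$ and $d_j=0$ elsewhere. The numbers $|V_j|^2$ are the leverage scores of $\hat L$. The nonzero part of $\lambda\mathcal B(\hat S)$ is $(V_{\mathcal I};G)$.

### Incoherence and Ambiguity Conditions

**Definition 2.** An instance satisfies $\mathrm H(a,b)$ *at* $\lambda$ if its oracle decomposition obeys
$$\max_j|V_j|^2\le a\lambda^2,\qquad \|\mathcal B(\hat S)\|^2\le b/\lambda^2 .$$

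Take $m=n$ and $\lambda=1/\sqrt{\log n}$. The incoherence and rank hypotheses of Zhang et al. (2015) then amount to $a=\rho_r$, their numerical constant. Their ambiguity condition is $b=1/16$. They define $(\hat L,\hat S)$ from a solution of (1), and their pair equals the oracle pair whenever Outlier Pursuit succeeds.

## Main Results

Throughout, $c_1$ and $C_1$ are positive absolute constants.

**Theorem 1 (Narrow Windows).** *Let $0<a\le1/2$, $0<b\le1/16$, and $\kappa=c_1\sqrt{\min(a,b)}$. There are $\lambda_*,C>0$, depending only on $a,b$, with the following property. Whenever $0<\lambda_0\le\lambda_*$ and $\lambda_0^2n\ge C$, some real $n\times n$ instance satisfies $\mathrm H(a,b)$ at $\lambda_0$, Outlier Pursuit succeeds on it at $\lambda_0$, and no solution of (1) has column space $\mathcal U_0$ for any $\lambda>0$ with*
$$|\lambda/\lambda_0-1|\ge C(\lambda_0^2n)^{-\kappa}.$$

To obtain the setting of Zhang et al. (2015), take $\lambda_0=1/\sqrt{\log n}$, $a\le\rho_r$, and $b=1/16$. Their bound $|\mathcal I|\le\rho_sn$ is met by using an instance of order $\lfloor\rho_sn\rfloor$ and padding with zeros. A random permutation of the columns makes the support uniform. Thus, for large $n$, their theorem becomes false if its hypotheses are kept at $1/\sqrt{\log n}$ and the program is run at any other fixed multiple of that value.

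The next theorem shows that $\sqrt b$ is the correct order of the exponent when $b\le a$.

**Theorem 2 (Guaranteed Window).** *Suppose that $\mathrm H(a,b)$ holds at $\lambda_0$, where $a\le1/2$ and $b\le1/16$. Then Outlier Pursuit succeeds whenever*
$$|\log(\lambda/\lambda_0)|\le \frac{\sqrt b}{25}\,r^{-\min(1/2,\;C_1\sqrt b)}.$$

The two bounds are directly comparable because $r=\sum_j|V_j|^2\le\lambda_0^2n$.

**Corollary 1 (Cost of Tuning).** *Fix $0<b\le a\le1/2$ with $b\le1/16$. Consider lists that contain a successful parameter for every $n$-column instance satisfying $\mathrm H(a,b)$ at some parameter. The least size of such a list is $\Omega(n^{c_1\sqrt b})$ and $O(n^{C_1\sqrt b}\log n)$, with implied constants depending on $a,b$.*

*Proof.* By Theorem 1, the list must come within $O(n^{-c_1\sqrt b})$ of every point of $[\lambda_*/2,\lambda_*]$. Conversely, $\mathrm H(a,b)$ forces $n^{-1/2}\le\lambda_0\le1$. Theorem 2 shows that a geometric grid of the stated size on this interval suffices. ∎

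## Proofs

We first give dual conditions and prove Theorem 2. For Theorem 1, we pass to a limit of (2) with separated scales and build two components there. An *amplifier* turns a small relative change in many columns into a larger relative change in one direction. A *trigger* turns a change of constant size into failure. The examples are trees of amplifiers that feed triggers.

### Dual Conditions

The dual of (1) maximizes $\langle M,Q\rangle$ subject to $\|Q\|\le1$ and $\|Q\|_{2,\infty}\le\lambda$. Every primal optimum $(L,S)$ and dual optimum $Q$ satisfy
$$QQ^TL=L,\qquad Q_j=\lambda S_j/|S_j|\ \text{ whenever }S_j\ne0.\tag{3}$$

**Lemma 1.** *(i) If $\mathrm H(3/5,1/10)$ holds at $\lambda$, then Outlier Pursuit succeeds at $\lambda$.*

*(ii) If $|V_j|\le\lambda$ for all $j\notin\mathcal I$ and $\|(V_{\mathcal I};G)\|>1$, then no solution has column space $\mathcal U_0$.*

*Proof.* (i) Define
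$$W_{\mathcal I}=G,\qquad W_{\mathcal I^c}=-GV_{\mathcal I}^T(I-V_{\mathcal I}V_{\mathcal I}^T)^{-1}V_{\mathcal I^c}.$$
Then $WV^T=0$ and $WW^T=G(I-V_{\mathcal I}^TV_{\mathcal I})^{-1}G^T\preceq I/9$. For $j\notin\mathcal I$ we have $|W_j|\le|V_j|/9$. So $Q=(V;W)$ is dual feasible, its clean columns have norm below $\lambda$, and $\langle M,Q\rangle$ equals the oracle value. By (3), every solution obeys the oracle constraints, and hence equals the oracle pair.

(ii) Let $Q^0=(V;W^0)$, where $W^0$ equals $G$ on $\mathcal I$ and zero elsewhere. For every decomposition with $\operatorname{Range}(L)\subseteq\mathcal U_0$, the objective is at least $\langle M,Q^0\rangle$, which is the oracle value. If such a decomposition were optimal, the oracle pair would also be optimal. Then (3) would give $Q_{\mathcal I}=(V_{\mathcal I};G)$, contradicting $\|Q\|\le1$. ∎

### Proof of Theorem 2

Macaev's theorem states that triangular truncation has norm at most $C_0p$ on the Schatten $p$-class for $2\le p<\infty$, where $C_0$ is absolute (Gohberg and Krein 1970). For $x,y>0$,
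$$\frac{x}{x+y}=\int_0^\infty \mathbf 1[x>\tau y]\,\frac{d\tau}{(1+\tau)^2}.$$
So entrywise multiplication by $[x_i/(x_i+y_j)]$, or by its transpose, is an average of triangular truncations, up to reordering and zero padding. Its norm is at most $\mu_p$, where $\mu_2=1$ and $\mu_p=C_0p$ for $p>2$. Take $p=\max\{2,1/(4C_0\sqrt b)\}$, so that $\mu_p^2b\le1/16$.

Put $a'=3/5$ and $b'=8b/5$, and consider any $\lambda$ at which $\mathrm H(a',b')$ holds. Dots denote derivatives in $\log\lambda$. Set
$$A=-P^{-1}\dot P,\qquad x_j=-\dot d_j/d_j,\qquad T_j=d_j(P+d_jI)^{-1},$$
with $x_j=0$ for clean columns, and let $\Delta=\operatorname{diag}(x_j)_{j\in\mathcal I}$. Differentiating (2) gives
$$\dot V_j=(I-T_j)AV_j+x_jT_jV_j,\qquad \dot G=G\Delta,\tag{4}$$
$$\operatorname{Sym}A=\operatorname{Sym}\sum_{j\in\mathcal I}T_j(AV_j-x_jV_j)V_j^T,\tag{5}$$
$$x_j=\frac{\lambda^2-V_j^T(I-T_j)AV_j}{|G_j|^2+V_j^TT_jV_j}\qquad(j\in\mathcal I).\tag{6}$$

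The denominator in (6) is at least $(1-a')\lambda^2$. Thus $V_{\mathcal I}\Delta$ is the sum of two terms. The term independent of $A$ has $p$-norm at most $\sqrt{b'}\,r^{1/p}/(1-a')$. The other is a linear function of $A$ with norm at most $\sqrt{b'}\,a'/(1-a')$, both for the operator norm and for the Frobenius norm. For the latter, note that its $j$th column has norm at most $a'|AV_j|/(1-a')$. Interpolation between Schatten classes gives
$$\|AV_{\mathcal I}-V_{\mathcal I}\Delta\|_p\le\frac{\sqrt{b'}}{1-a'}\big(\|A\|_p+r^{1/p}\big).\tag{7}$$

Work in an eigenbasis of $P$, with eigenvalues $\pi_i$. Then
$$A_{ik}=\frac{\pi_k}{\pi_i+\pi_k}(A+A^T)_{ik},$$
and applying $T_j$ to column $j$ multiplies entry $(i,j)$ by $d_j/(\pi_i+d_j)$. Hence (5) and (7) imply
$$\|A\|_p\le\frac{2\mu_p^2b'}{1-a'}\big(\|A\|_p+r^{1/p}\big)\le\tfrac12\big(\|A\|_p+r^{1/p}\big).$$
Therefore $\|A\|\le\|A\|_p\le r^{1/p}$, and (6) gives $|x_j|\le4r^{1/p}$.

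By (4) and (7), each $V_j/\lambda$ moves with speed at most $6r^{1/p}$, and $(V_{\mathcal I};G)$ moves with speed at most $4r^{1/p}$ in operator norm. Starting from $\mathrm H(a,b)$, neither bound in $\mathrm H(a',b')$ can be reached while $|\log(\lambda/\lambda_0)|\le\sqrt b\,r^{-1/p}/25$. Lemma 1(i) completes the proof, with $C_1=4C_0$. ∎

### A Triangular Limit Model

For Theorem 1, replace both $a$ and $b$ by $\min(a,b,b_0)$, where $b_0$ is a sufficiently small absolute constant. This affects only $c_1$. From now on $a=b$ is small, and $c_0=b/10$.

A *module* is a real matrix $E$ with $r$ rows and $\|E\|<1$, together with three numbers for each column:

- a *level* $k_j\in\{0,\dots,r\}$;
- a *feed* $f_j\ge0$;
- a *capacity* $c_j$ such that $g_j^2:=c_j-f_j-|E_j|^2>0$.

For a matrix $X$ of the same shape, $X^+$ keeps the entries with $i\le k_j$, and $X^-=X-X^+$.

A *state* at $(u,s)$ is a lower triangular matrix $\Gamma$ with positive diagonal, together with numbers $\sigma_j>0$, such that $E'=(\Gamma E)^++E^-\operatorname{diag}(\sigma_j)$ satisfies
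$$E'E'^T+\Gamma(I-EE^T)\Gamma^T=I,\qquad uf_j+|E'_j|^2+\sigma_j^2g_j^2=sc_j.\tag{8}$$
The variable $s$ will be $(\lambda/\lambda_0)^2$, and $u$ is an input from other modules. The *base state* $\Gamma=I$, $\sigma_j=1$ solves (8) at $(1,1)$. A module is *closed* if all its feeds vanish, in which case $u$ is irrelevant.

**Lemma 2.** *At every state, the Jacobian of (8) in $(\Gamma,\sigma)$ is invertible. In particular, states persist smoothly under small changes of $u$, $s$, and the capacities.*

*Proof.* The system is square. Consider a kernel vector $\dot\Gamma=A\Gamma$, $\dot\sigma_j=x_j\sigma_j$, with $A$ lower triangular. Append to $E'$ the invertible block $\Gamma(I-EE^T)^{1/2}$, give its columns level $r$, and call the result $F$. Then
$$FF^T=I,\qquad \dot F_j=(AF)^+_j+x_jF_j^-.$$

Suppose that the rows of $A$ before row $i$ vanish. The second equation of (8) gives $x_j=0$ whenever $k_j<i$. So the rows of $\dot F$ before row $i$ vanish, and row $i$ of $\dot F$ is row $i$ of $AF$ restricted to the columns with $k_j\ge i$.

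Differentiating $FF^T=I$ shows that this row is orthogonal to the first $i$ rows of $F$. It is therefore orthogonal to row $i$ of $AF$, so it is zero. The appended block now forces row $i$ of $A$ to vanish. By induction $A=0$, and then all $x_j=0$. ∎

We next turn a closed module into data. Assume that each $n_j=c_j/\lambda_0^2$ is an integer, and let $n_0=\lceil1/(b\lambda_0^2)\rceil$. For $\eta>0$ put $P=\operatorname{diag}(\eta^{2i})$ and $d_j=\eta^{2k_j+1}$. The instance $M(\eta)$ has the following columns:

- as clean columns, $n_0$ copies of each column of $n_0^{-1/2}\big(P(I-EE^T)^{1/2};\,0\big)$;
- as outliers, $n_j$ copies of $n_j^{-1/2}\big((P+d_jI)E_j;\ d_jg_je_j\big)$ for each $j$, where $e_j$ is the $j$th coordinate vector of $\mathcal U_0^\perp$.

At $\lambda_0$, these $P$ and $d_j$ solve (2). Hence, for every $\eta$, the condition $\mathrm H(b,b)$ holds at $\lambda_0$ provided that
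$$|E_j|^2\le bc_j\ \text{ for all }j,\qquad\|E\|^2+\max_j c_j\le b.\tag{9}$$

**Lemma 3 (Realization).** *Suppose that a closed module has a state at $s_0$ with*
$$\|E'^TE'+\operatorname{diag}(\sigma_j^2g_j^2)\|>1.\tag{10}$$
*Then for all $s$ near $s_0$ and all small $\eta>0$, the oracle decomposition of $M(\eta)$ at $\lambda=\sqrt s\lambda_0$ has $\|(V_{\mathcal I};G)\|>1$.*

*Proof.* Seek a solution of (2) with $P\Gamma^{-1}$ in place of $P$ and $d_j/\sigma_j$ in place of $d_j$. Symmetry of $P\Gamma^{-1}$ means that $\Gamma_{ik}=\eta^{2(k-i)}\Gamma_{ki}$ for $i<k$. We impose this and treat the lower triangle of $\Gamma$ as unknown.

After merging identical columns, (2) becomes (8), with $E'$ now defined by
$$\big[(I-T_j)\Gamma^{-1}+\sigma_j^{-1}T_j\big]E_j'=E_j,\qquad T_j=d_j(P+d_jI)^{-1}.$$
This system is smooth at $\eta=0$. There $T_j$ projects onto the rows after $k_j$, and the original definition of $E'$ is recovered.

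Lemma 2 and the implicit function theorem give a nearby solution for $(s,\eta)$ near $(s_0,0)$. The symmetric matrix $\Gamma P^{-1}$ has positive leading principal minors, so it is positive definite. We have thus found the oracle decomposition. Its value of $\|(V_{\mathcal I};G)\|^2$ tends to the left side of (10). ∎

**Composition.** Equip a closed module $\mathcal D$ with a unit vector $\xi$, and call $|\Gamma\xi|^2$ the *output* of a state. Given another module $\mathcal E$, define the closed module $\mathcal E\circ\mathcal D$ as follows. Take one copy of $\mathcal D$ for each column of $\mathcal E$, on disjoint rows preceding those of $\mathcal E$. Replace column $j$ of $\mathcal E$ by the two columns
$$2^{-1/2}\big(\pm\sqrt{f_j}\,\xi^{(j)};\ E_j\big),$$
each of capacity $c_j/2$, where $\xi^{(j)}$ is $\xi$ in the $j$th copy. Shift all levels along with their rows.

The two signs cancel all cross terms in the Gram matrices. In copy $j$, the added term $f_j\Gamma\xi\xi^T\Gamma^T$ cancels between the two summands of the first equation of (8). Consequently, a state of $\mathcal D$ at $s$ with output $u$ and a state of $\mathcal E$ at $(u,s)$ combine into a state of $\mathcal E\circ\mathcal D$ at $s$, with block diagonal $\Gamma$.

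Call a module *admissible* if its capacities share one value $c\in[c_0,2c_0]$, $\|E\|^2\le b/2$, and $f_j+|E_j|^2\le bc_0$ for all $j$. We always take $\xi$ in the last block of a composition. Each diagonal block of the composite $EE^T$ then has norm at most $b/2+bc_0$. Hence iterated compositions of admissible modules satisfy (9).

### The Trigger

In the next two constructions we first use complex matrices. Replacing each entry by its real $2\times2$ representation preserves products, adjoints, operator norms, and column norms. It also preserves triangularity when the diagonal is real. Levels are doubled accordingly.

**Lemma 4.** *For any $u,s>0$ with $u\ne s$, some admissible module of capacity $c_0$ has a state at $(u,s)$ with*
$$\|E'^TE'+\tfrac12\operatorname{diag}(\sigma_j^2g_j^2)\|>1.\tag{11}$$

If $\mathcal E$ satisfies (11), then $\mathcal E\circ\mathcal D$ satisfies (10). To see this, test on vectors with equal entries on each pair of columns.

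*Proof.* The function $f\mapsto(sc_0-uf)/(c_0-f)$ is strictly monotone on $[0,c_0)$ and equals $s$ at zero. Choose $f_*\in(0,bc_0/2)$ at which its value $\tau$ is positive and different from $1$. Note that $\tau\ne u$. Choose $0<\beta<\min(bc_0/4,1/\tau)$, and let $\gamma=\sqrt{(1-\beta\tau)/(1-\beta)}$. Then $\gamma\neq\sqrt\tau$.

Let $N$ be the strictly lower triangular matrix of order $\ell$ with entries $\theta/(i-j)$. Choose $\theta>0$ so that the largest eigenvalue of $H=\operatorname{Sym}N$ is $\pi/2$. Testing on the constant vector gives $\theta=O(1/\log\ell)$. The Toeplitz symbol of $N$ is $-\theta\log(1-z)$, so
$$H\succeq-(\theta\log2)I,\qquad\|N-H\|\le\pi\theta/2.$$

Let $\ell\to\infty$, and define
$$\Gamma=\gamma e^{iN}\cos N,\qquad \bar E=\sqrt{1-\beta\tau}\,(\Gamma-\sqrt\tau I)^{-1}(\sin N^T-\sin N).$$
The curve $\gamma e^{it}\cos t$, $0\le t\le\pi/2$, meets the real axis only at $\gamma$ and $0$. Since $N-H\to0$, the inverse above stays bounded and $\|\bar E\|\to0$.

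Give column $j$ level $j$ and set $\sigma_j=\sqrt\tau$. Then
$$\bar E'=\sqrt\tau\bar E+\big((\Gamma-\sqrt\tau I)\bar E\big)^+=\sqrt\tau\bar E+\sqrt{1-\beta\tau}\,\sin N^T.$$
Thus $\|\bar E'\|^2\to1-\beta\tau$. Also $\|\bar E'\|_{2,\infty}\to0$, because the columns of $N^T$ have norm $O(\theta)$. From $\sin^2H+\cos^2H=I$ we get
$$I-\bar E'\bar E'^*-\Gamma\big((1-\beta)I-\bar E\bar E^*\big)\Gamma^*=\beta\tau I+o(1).$$

Pass to real matrices and diagonalize the left side as $\beta\,\Omega\operatorname{diag}(\sigma_j^2)\,\Omega^T$, with $\Omega$ orthogonal. Append the columns of $\sqrt\beta\,\Omega$, with level $0$ and these $\sigma_j$. The first equation of (8) now holds exactly.

The second equation reads
$$(u-\sigma_j^2)f_j=(s-\sigma_j^2)c_0-\big(|E_j'|^2-\sigma_j^2|E_j|^2\big).$$
Uniformly in $j$, we have $\sigma_j^2\to\tau$, and the last bracket tends to zero. So its solution is $f_j=f_*+o(1)$, and the module is admissible for large $\ell$. Finally, the norm in (11) is at least $1-\beta\tau+\tau(c_0-f_*)/2-o(1)>1$. ∎

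### The Amplifier

The next lemma is the source of the exponent $\sqrt b$.

**Lemma 5.** *For every sufficiently small $\varepsilon>0$ there are square real matrices $\bar E,\bar A$ of order $\exp(O(\varepsilon^{-1}\log(1/\varepsilon)))$, with $\bar A$ lower triangular, and a choice of levels, such that:*

*(a) $\|\bar E\|\le\varepsilon$, $\ \|\bar E^-\|\le\varepsilon^{-1/2}$, and $\|\bar E\|_{2,\infty}^2(1+\|\bar A\|)\le\varepsilon^6$;*

*(b) $\|\operatorname{Sym}(\bar A-(\bar A\bar E)^-\bar E^T)\|\le1$;*

*(c) $\|\operatorname{Sym}\bar A\|\ge\varepsilon^{-8}$.*

*Proof.* All implied constants in this proof are absolute.

**Step 1: a flow that concentrates its energy.** For real matrix functions with $w=w^T$, consider
$$2p'=wJ,\qquad 2w'=-(pJ^T+Jp^T).\tag{12}$$
This flow conserves $\|w\|_2^2+2\|p\|_2^2$, but it can increase the operator norm.

Suppose that $p=0$ and that $w$ has a pair of eigenvalues $\pm\mu$. On the corresponding plane, write $w=\mu(e_1e_2^T+e_2e_1^T)$. We apply two smooth pulses $\phi$, each supported in an interval of length four and bounded by one.

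- First take $J=\phi(t)e_2e_1^T$ with $\int\phi=\pi$. Then $w=x(e_1e_2^T+e_2e_1^T)$ and $p=ye_1e_1^T$, where $2x'=-\phi y$ and $2y'=\phi x$. The pulse ends at $x=0$, $y=\mu$.
- Next take $J=\phi(t)e_1e_1^T$ with $\int\phi=\mp\pi/\sqrt2$. Then $w=xe_1e_1^T$ and $p=ye_1e_1^T$, where $x'=-\phi y$ and $2y'=\phi x$. The pulse ends at $y=0$, $x=\pm\sqrt2\mu$.

So two opposite eigenvalues merge into one that is $\sqrt2$ times larger and has either desired sign.

Put $D_0=\lceil20\log_2(1/\varepsilon)\rceil$ and $T=8D_0+4$. Start with $2^{D_0}$ eigenvalues, half $+1$ and half $-1$. Merge all pairs in parallel for $D_0$ rounds, keeping the signs balanced until the last round. This gives a smooth $J$ supported in $[3,T-1]$, with $\|J\|\le1$ and with each derivative of fixed order $O(1)$. In the last pulse, the solution $(w_0,p_0)$ satisfies
$$\|w_0'(t_0)\|\ge\varepsilon^{-10}/4\quad\text{for some }t_0.\tag{13}$$

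**Step 2: higher order corrections.** For a real function $\varphi$, write formally $\varphi_\pm=\sum_k(\pm ih)^k\varphi^{(k)}/k!$. We solve
$$ih\,w_+J=p_+-q_-,\qquad w_+-w_-^T=-ih\,(p_+J^T+Jp_-^T)\tag{14}$$
in power series $w=\sum h^kw_k$, $p=\sum h^kp_k$, $q=\sum h^kq_k$ with real coefficients.

The real parts at order $h^k$ prescribe $p_k-q_k$ and $w_k-w_k^T$ in terms of earlier coefficients. The imaginary parts at order $h^{k+1}$ read
$$(p_k+q_k)'=w_kJ+\cdots,\qquad (w_k+w_k^T)'=-(p_kJ^T+Jp_k^T)+\cdots,$$
where the omitted terms involve earlier coefficients. Both sides of the second equation in (14) are skew-Hermitian, so the prescribed terms have the required symmetries. For $k=0$ we obtain $q_0=p_0$ and (12). For $k\ge1$ we use zero initial values at $t=0$.

The homogeneous system grows at rate at most one in operator norm. By induction and Gronwall's inequality, every coefficient and derivative of fixed order is $O(e^{2t})$ on $[0,T]$. Each term involving an earlier coefficient contains $J$ or a derivative. Hence all coefficients are constant on each side of $[3,T-1]$, with $p_k=q_k$ and $w_k=w_k^T$ there.

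Since $e^{2T}=O(\varepsilon^{-462})$, we may truncate all series at order $500$. Then (14) holds with error $O(\varepsilon^3)$ for $0<h\le\varepsilon$.

At $t_0$, the matrix $\operatorname{Sym}(iw_+)$ is a polynomial in $h$ of bounded degree, with linear coefficient $-w_0'(t_0)$. By (13) and the equivalence of norms on such polynomials, we can fix $h\in[\varepsilon/2,\varepsilon]$ so that
$$\|\operatorname{Sym}(iw_+(t_0))\|=\Omega(\varepsilon^{-9}).\tag{15}$$

Finally, multiply $w$ by a fixed smooth cutoff that is zero for $t\le1$ and one for $t\ge2$. Since $J=p=q=0$ for $t\le3$, the only effect on (14) is an error $O(\varepsilon)$ in its second equation.

**Step 3: analytic symbols.** Let $\psi$ have a smooth, compactly supported Fourier transform equal to one near zero. For $\varphi\in\{w,p,q\}$, define the entire function
$$\tilde\varphi(\zeta)=h^{-1}\int\varphi(t)\,\psi\big((\zeta-t)/h\big)\,dt.$$
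The kernel reproduces polynomials and decays rapidly on horizontal strips. Taylor's theorem therefore gives
$$\tilde\varphi(t+iy)=\sum_{k\le500}\frac{(iy)^k}{k!}\varphi^{(k)}(t)+O(\varepsilon^3),\qquad |y|\le h.$$

Let $\ell=\lceil e^{4T/h}\rceil$, $\rho=1-1/\ell$, and
$$\zeta(z)=\frac{2h}{\pi}\log\frac{1+\rho z}{1-\rho z}.$$
On the unit circle $|\operatorname{Im}\zeta|<h$, and $\operatorname{Re}\zeta$ covers $[0,T]$ on each of the upper and lower semicircles. Where $0\le\operatorname{Re}\zeta\le T$,
$$\cos\frac{\pi\operatorname{Im}\zeta}{2h}=\frac{1-\rho^2}{|1+\rho z|\,|1-\rho z|}\le2e^{-2T/h}.$$
So $\operatorname{Im}\zeta=\pm h$ there, up to an error smaller than every power of $\varepsilon$. Define
$$\alpha=i\tilde w(\zeta),\qquad \varpi=i\tilde p(\zeta),\qquad \vartheta=-i\tilde q(\bar\zeta),\qquad v=i(\operatorname{Im}\zeta)\,J(\operatorname{Re}\zeta).$$
Equation (14) and its complex conjugate give
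$$\alpha v=\varpi+\vartheta+O(\varepsilon^3),\qquad\operatorname{Sym}(\alpha-\varpi v^*)=O(\varepsilon).\tag{16}$$
These estimates also hold where $\operatorname{Re}\zeta\notin[0,T]$, since there $J=0$ and the functions are locally constant with $p=q$ and $w=w^T$.

The symbols $\alpha,\varpi$ are analytic in the disk, and $\vartheta$ is antianalytic. Their values at zero are $O(\varepsilon^3)$, and we subtract these constants. All four symbols are $\ell^2$-Lipschitz on the circle. Replace them by their Fejér means of degree $d=\ell^4$, which changes them by $O(1/\ell)$. This preserves (16) and the bound $\|v\|\le\varepsilon$.

Let $\Pi$ keep the strictly positive frequencies. On polynomials of degree at most $2d$, it is convolution with a scalar kernel of $L^1$ norm $O(\log d)=O(T/\varepsilon)$. Hence
$$\sup\|\operatorname{Sym}(\alpha-\Pi(\alpha v)v^*)\|=O(\varepsilon),\qquad\sup\|\Pi v\|=O(T).\tag{17}$$

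Before smoothing, $v$ was supported where $\operatorname{Re}\zeta\ge3$, an arc of length $O(e^{-3\pi/(2h)})$. Fejér means contract $L^2$. So every column of $v$ has squared $L^2$ norm $O(e^{-1/\varepsilon})$.

**Step 4: finite matrices.** Let $\mathsf T(\varphi)$ be the block Toeplitz matrix $[\hat\varphi(i-j)]$ with $d^4$ block rows. Let $\chi$ be block diagonal with scalar entries in $[0,1]$ and slope $O(d^{-4})$. Choose it to vanish within $3d$ of the ends and to equal one on the middle third. Set
$$\bar E=\mathsf T(v),\qquad\bar A=\chi\mathsf T(\alpha).$$
Choose the levels so that $X^-$ is the strictly block lower triangular part of $X$. The matrices are banded and $\chi$ vanishes near the ends, so we have exactly
$$\bar E^-=\mathsf T(\Pi v),\qquad \bar A-(\bar A\bar E)^-\bar E^*=\chi\mathsf T\big(\alpha-\Pi(\alpha v)v^*\big).$$

For $\varphi$ of degree at most $3d$, summing over diagonals shows that $\chi$ commutes with $\mathsf T(\varphi)$ up to $O(d^{-2}\sup\|\varphi\|)$. Thus (17) gives (b).

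Part (a) follows from the bounds on $v$, from (17), and from $\|\bar A\|=O(\varepsilon^{-462})$.

For (c), test on block vectors $(z^{-k}y)_k$ supported on the middle third. This gives $\|\operatorname{Sym}\bar A\|\ge\sup\|\operatorname{Sym}\alpha\|-o(1)$, and (15) applies.

After passing to real matrices, the order is $2^{D_0+1}d^4=\exp(O(T/\varepsilon))$. ∎

**Lemma 6.** *Let $\varepsilon=\sqrt b/2$. There is an admissible module $\mathcal A$ of capacity $c_0$, with at most $K=\exp(O(\varepsilon^{-1}\log(1/\varepsilon)))$ rows and columns, and a unit vector $\xi$, such that at the base state*
$$\omega:=\big|\partial_u|\Gamma\xi|^2\big|\ge2/\varepsilon.$$

*Proof.* Write $A=\dot\Gamma$, $x_j=\dot\sigma_j$, and $\Delta=\operatorname{diag}(x_j)$. With $s$ fixed, the linearization of (8) at the base state is
$$\operatorname{Sym}A=\operatorname{Sym}\big(((AE)^--E^-\Delta)E^T\big),\tag{18}$$
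$$\tfrac12\dot uf_j+E_j^T(AE)^+_j+x_j\big(|E_j^-|^2+g_j^2\big)=0.\tag{19}$$

Put $\beta=bc_0/4$, $\dot u=40/(b\beta)$, and $A=\bar A+3I$. Let
$$E=\big[\sqrt{1-\beta}\,\bar E,\ \sqrt\beta\,\Omega\big],$$
where $\Omega$ is an orthogonal matrix chosen below and its columns have level zero.

On the first block, take $f_j=0$ and define $x_j$ by (19). Lemma 5(a) gives $|x_j|\le1$. Let $\bar\Delta$ and $\tilde\Delta$ be the two blocks of $\Delta$. Then (18) becomes $(1-\beta)R=-\beta\,\Omega\tilde\Delta\Omega^T$, where
$$R=\operatorname{Sym}\big(A-(A\bar E)^-\bar E^T+\bar E^-\bar\Delta\bar E^T\big).$$
By Lemma 5, $\|R-3I\|\le1+4\sqrt\varepsilon\le2$. Take $\Omega$ to diagonalize $R$. This solves (18) with $-5/\beta\le x_j<0$ on the second block.

On that block, (19) reads $\dot uf_j+2x_j(c_0-f_j)=0$. It determines a feed $f_j\in(0,bc_0/4]$. The module is therefore admissible.

By Lemma 2, $\partial_u\Gamma=A/\dot u$. Let $\xi$ be an eigenvector of $\operatorname{Sym}A$ for an eigenvalue of largest modulus. For small $b$,
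$$\omega=\frac{2\|\operatorname{Sym}A\|}{\dot u}\ge\frac{(\varepsilon^{-8}-3)b^3}{800}\ge\frac2\varepsilon.\qquad∎$$

### Proof of Theorem 1

Constants in this subsection may depend on $b$, but not on $n$, $\lambda_0$, or the depth $D$ introduced below. Give all elementary modules the capacity
$$c=2\lambda_0^2\lceil c_0/(2\lambda_0^2)\rceil.$$
Then all capacities in our compositions are integer multiples of $\lambda_0^2$. Taking $\lambda_*$ small makes $c$ as close to $c_0$ as needed.

**Amplification.** Let $\Psi(u,s,c)$ be the output of $\mathcal A$ near its base state. It is smooth, $\Psi(1,1,c)=1$, and $|\partial_u\Psi(1,1,c_0)|=\omega>2$. Hence it has a smooth fixed point $u_*(s,c)$ with $u_*(1,c)=1$.

Consider two closed modules with one row each. The first has no columns and output $1$. The second has one column $\sqrt\beta$ of level zero, with $\beta=bc_0/4$, and output $(1-s\beta)/(1-\beta)$. Their outputs have different derivatives at $s=1$. So one of them, say $\mathcal D_0$, has output $u_0$ satisfying
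$$|u_0-u_*|\ge c'|s-1|$$
for all $(s,c)$ near $(1,c_0)$, with $c'>0$. Define $\mathcal D_{k+1}=\mathcal A\circ\mathcal D_k$. As long as $u_k$ is near one, this module has a state with output $u_{k+1}=\Psi(u_k,s,c)$.

Choose $\delta\in(0,1/4)$ and then $\delta_1>0$ so that the following hold whenever $|s-1|,|c-c_0|\le\delta_1$:

- $\omega/2\le|\partial_u\Psi|\le2\omega$ for $|u-1|\le2\delta$;
- each of $|s-1|$, $|u_0-1|$, and $|u_*-1|$ is at most $\delta/(16\omega)$;
- $|u_0-u_*|\ge c'|s-1|$.

Each step multiplies $|u_k-u_*|$ by a factor in $[\omega/2,2\omega]$, until this distance first enters $[\delta/(2\omega),\delta]$. Put $\theta_D=(\delta/c')(\omega/2)^{-D}$. If $\theta_D\le|s-1|\le\delta_1$, then for some $k\le D$ the pair $(u_k,s)$ lies in
$$\mathcal K_1=\{(u,s):\ |u-1|\le2\delta,\ \ |s-1|\le\delta_1,\ \ |u-s|\ge\delta/(4\omega)\}.$$
For $s$ farther from one, we use the module with no columns and the set
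$$\mathcal K_2=\{(1,s):\ b/2\le s\le2/c_0,\ \ |s-1|\ge\delta_1\}.$$

**Triggering.** The set $\mathcal K_1\cup\mathcal K_2$ is compact, avoids $u=s$, and does not depend on $D$. By Lemmas 2 and 4, a finite family of triggers covers it: at each of its points, and for every $c$ near $c_0$, some member has a state satisfying (11).

Compose each trigger with each of $\mathcal D_0,\dots,\mathcal D_D$ and with the module with no columns. For every $s$ in the compact set
$$\Sigma=\{s:\ b/2\le s\le2/c_0,\ \ |s-1|\ge\theta_D\},$$
one of these closed modules has a state satisfying (10). By Lemma 3 and compactness, a single $\eta>0$ works for all $s\in\Sigma$.

Let $M$ be the direct sum of the resulting instances and one further row with $n_0$ identical nonzero clean columns. Its oracle decomposition is the direct sum of those of the blocks. By (9), it satisfies $\mathrm H(b,b)$ at $\lambda_0$. Lemma 1(i) gives success there.

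**Failure outside the window.** Let $s=(\lambda/\lambda_0)^2$ satisfy $|s-1|\ge\theta_D$.

Suppose first that $\lambda^2<1/n_0$. The dual optimum of the last block has norm $\lambda\sqrt{n_0}<1$. A direct sum of dual optima is dual optimal, so (3) forces every optimal $L$ to vanish on that row. A direction of $\mathcal U_0$ is lost.

Suppose next that $\lambda^2\ge1/n_0$, which implies $s\ge b/2$. Each clean column occurs $n_0$ times, so its leverage is at most $\lambda^2$. If $s\le2/c_0$, then $s\in\Sigma$ and $\|(V_{\mathcal I};G)\|>1$. If $s>2/c_0$, one group of identical outliers already gives $\|(V_{\mathcal I};G)\|^2\ge sc/2>1$. In both cases, Lemma 1(ii) shows that no solution has column space $\mathcal U_0$.

**Size.** The module $\mathcal D_k$ has $O(K^k)$ rows and columns. Thus $M$ has at most $C'K^D/\lambda_0^2$ rows and columns. Take the largest $D$ for which this is at most $n$, and pad with zeros. Then
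$$\theta_D=O\big((\lambda_0^2n)^{-\kappa'}\big),\qquad\kappa'=\frac{\log(\omega/2)}{\log K}.$$
Lemma 6 gives $\kappa'\ge c_1\sqrt b$ with an absolute constant $c_1$. Since $|s-1|\ge|\lambda/\lambda_0-1|$, the theorem follows. ∎

## Conclusion

Constant slack in the incoherence and ambiguity conditions guarantees only a polynomially narrow window for the regularization parameter. For $b\le a\le1/2$ and $b\le1/16$, the worst-case exponent has order $\sqrt b$. Any fixed list that covers all instances satisfying the conditions at some parameter must therefore have polynomial size.

Our examples use widely separated magnitudes and large constants. They give no lower bound on the angle between the returned and true subspaces. The leading constant in the exponent, and its order when $a$ is much smaller than $b$, remain open.
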